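# A Sharp Smoothing Threshold for Finite Difference Approximations of Nonsmooth Constrained Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the five-point discretization, on the unit square, of a constrained control problem for $-\triangle y+\lambda\max(0,y)=u+g$, with mesh size $h\to0$ and smoothing parameter $\epsilon\to0$. The source $g$ is random and independent of the mesh, and its law is continuous under a dense set of translations. We consider a regular stationary point: it has a regular zero set, strict complementarity and a nondegenerate second variation, and it satisfies conditions at the boundary. If $\epsilon/h^2\to\infty$, then with probability tending to one the discrete problem has exactly one stationary point nearby, with the same Morse index. If $\epsilon=O(h^2)$, then with probability bounded away from zero it has a local minimizer nearby, even when the given point is a saddle point. For a particular source, every choice $\epsilon=o(h)$ produces such false minimizers.

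**Key words.** Optimal control, nondifferentiability, finite difference method, smoothing approximation, Morse index

**AMS subject classifications.** 49K20, 49M25, 65N06

## 1 Introduction

Much is now known about optimality conditions for the problem

$$\begin{array}{ll}\text{minimize}& J(y,u)=\frac12\int_\Omega(y-z_d)^2dx+\frac\alpha2\int_\Omega(u-u_d)^2dx\\ \text{subject to}&-\triangle y+\lambda\max(0,y)=u+g\ \text{ in }\Omega,\quad y=0\ \text{ on }\Gamma,\quad u\le q.\end{array}\tag{1.1}$$

Here $\Omega=(0,1)^2$, $\Gamma=\partial\Omega$, $\alpha,\lambda>0$ and $z_d,u_d,q,g\in C(\bar\Omega)$. Let $A$ be the five-point approximation of $-\triangle$, let $P$ be the restriction to the grid, and let $\phi_\epsilon(t)=\frac12(t+\sqrt{t^2+\epsilon^2})$. The finite difference smoothing approximation of (1.1) is

$$\begin{array}{ll}\text{minimize}& J_h(Y,U)=\frac12\|Y-Pz_d\|_2^2+\frac\alpha2\|U-Pu_d\|_2^2\\ \text{subject to}&AY+\lambda\phi_\epsilon(Y)=U+Pg,\quad U\le Pq.\end{array}\tag{1.2}$$

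Chen [4] showed that, for fixed $h$, global solutions of (1.2) accumulate at solutions of the unsmoothed discrete problem. She gave error estimates under further hypotheses, and studied the relation between solutions and KKT points in [3]. First order conditions for the continuous problem were derived in [5], and no-gap second order conditions in [11]. Finite element error estimates for a nonsmooth quasilinear problem are given in [6].

An SQP method applied to (1.2) can be expected to find only a local solution. One therefore needs to know whether local minimizers of (1.2) approximate local minimizers of (1.1), and how $\epsilon$ must be chosen to ensure this. To our knowledge this has not been settled. We show that, near regular stationary points and for random sources, saddle points of (1.1) produce no false minimizers with probability tending to one **if and only if $\epsilon/h^2\to\infty$**. Thus $\epsilon=h^2\log(1/h)$ is enough, while sending $\epsilon$ to zero on each mesh is not.

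The second variation of (1.1) contains an integral over the curve $\{y=0\}$. Its discrete counterpart is concentrated on the grid points with $|Y|\lesssim\epsilon$, and one expects about $\epsilon/h^2$ of them. For $\epsilon\ll h$ this band is thinner than the mesh. Moreover, its position depends, through the optimality system, on the grid points that it contains. The convergence of linearizations required by the classical theory [2] is therefore not available.

Lattice points near an explicitly given random curve were studied by Sinai [13] and Major [9]. To treat our implicitly given curve, we combine a Lyapunov–Schmidt reduction, a stopping time construction of Lipschitz graphs in the spirit of [7], and a transversality estimate in the spirit of [12]. An analogous question arises in statistics, where sampling preserves critical points and their indices for smooth losses [10], but need not preserve a benign landscape for nonsmooth losses [15].

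Section 2 states and proves the theorem. Section 3 shows that its hypotheses hold for saddle points on an open set of sources, and that exceptional sources exist. We do not treat three dimensions, or states that vanish on a set of positive measure.

## 2 Stationary points of the discretized smoothing problem

Let $h=1/(\nu+1)$. Sums run over the interior grid points $x$, and $(V,W)=h^2\sum V(x)W(x)$. In the $L^p$ norm $\|\cdot\|_p$, a grid function is regarded as a step function. In the Lipschitz and Hölder seminorms $|\cdot|_1$ and $|\cdot|_{1/3}$, and in point evaluations, it is regarded as its bilinear interpolant with zero boundary values. We write $\delta_x$ both for the point mass and for the grid function representing $v\mapsto v(x)$. Put

$$d(x)=\operatorname{dist}(x,\Gamma),\qquad \omega(x)=x_1x_2(1-x_1)(1-x_2).$$

A feasible pair $(\bar y,\bar u)$ of (1.1) is *stationary* if there are $\bar s\in H_0^1(\Omega)$ and a measurable $\bar\chi\in\partial\max(0,\cdot)(\bar y)$ with

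$$L\bar s:=-\triangle\bar s+\lambda\bar\chi\bar s=z_d-\bar y,\qquad \bar u=\min(q,u_d+\bar s/\alpha).$$

By odd reflection, $\bar y,\bar s\in W^{2,p}(\Omega)\subset C^1(\bar\Omega)$ for $2<p<\infty$. Let $\Sigma=\{x\in\Omega\mid\bar y(x)=0\}$, and let $\bar\iota$ be the indicator of $\{u_d+\bar s/\alpha<q\}$. Let $m$ be arc length on $\Sigma$ divided by $|\nabla\bar y|$, and put $\mu=\lambda\bar s\,m$. We call the stationary point *regular* if the following hold.

- **(R1)** $\nabla\bar y\ne0$ on $\Sigma$, and $\int_{\{|\bar y|\le t\}}d^{1/8}dx\le Ct$ for $t>0$.
- **(R2)** The set $\{u_d+\bar s/\alpha=q\}$ has measure zero.
- **(R3)** $\bar u+g\neq0$ at the four corners.
- **(R4)** The following form is nondegenerate on $\{w\in L^2\mid w=\bar\iota w\}$:
$$\mathcal Q(w)=\|v\|_2^2+\alpha\|w\|_2^2+\int v^2d\mu,\qquad v=L^{-1}w.$$

Condition (R1) allows $\Sigma$ to meet an edge, as the zero set of $x_1(x_2-\frac12)$ does. It implies that $\mu$ and $\bar m:=d^{5/4}m$ are finite. The *index* is the number of negative eigenvalues of $\mathcal Q$. A regular point is a local minimizer exactly when its index is zero (see the Appendix). Otherwise we call it a saddle point.

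For a grid function $Y$, put $L_\chi=A+\lambda\chi$ and

$$\begin{gathered}\chi=\phi'_\epsilon(Y),\qquad s=L_\chi^{-1}(Pz_d-Y),\qquad U=\min(Pq,Pu_d+s/\alpha),\\ \Psi_\epsilon(Y)=AY+\lambda\phi_\epsilon(Y)-U,\end{gathered}\tag{2.1}$$

where $\phi_0'(0)=\frac12$. For $\epsilon>0$ the KKT system of (1.2) is $\Psi_\epsilon(Y)=Pg$, and we call its solutions stationary.

Such a solution has *index $k$* if the form

$$\|v\|_2^2+\alpha\|w\|_2^2+\lambda(s\phi_\epsilon''(Y),v^2),\qquad v=L_\chi^{-1}w,\quad w=\iota w,$$

is nondegenerate with $k$ negative eigenvalues. Here $\iota$ is the indicator of $\{Pu_d+s/\alpha<Pq\}$, and the condition is required for every choice of $\iota\in\{0,1\}$ at points of equality. By the usual second order conditions, index zero gives a strict local minimizer, and positive index excludes a local minimizer.

A Borel probability measure $\mathbf P$ on $C(\bar\Omega)$ is *admissible* if there are $\psi^1,\psi^2,\ldots\in C(\bar\Omega)$, with span dense in $L^3$, such that each translate of $\mathbf P$ by $t\psi^i$ tends to $\mathbf P$ in total variation as $t\to0$ (cf. [1]). We write $\mathcal V$ for the rational span of the $\psi^i$.

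An example is the law of a uniformly convergent series $g_0+\sum\xi_i\psi^i$ with independent coefficients that have densities. The perturbation may thus be arbitrarily small and smooth. Conditioning on a set of positive probability preserves admissibility, because $f\mathbf P$ inherits the continuity for bounded Lipschitz $f$, and such $f$ are dense in $L^1(\mathbf P)$.

Let $\mathcal B$ be a closed ball in $C(\bar\Omega)$. For a grid function, $Y\in\mathcal B$ means that the defining inequality holds at the grid points.

**Theorem 2.1** *Let $k\ge0$, and let $\mathcal O\subset C(\bar\Omega)$ be a Borel set. Suppose that for each $g\in\mathcal O$, problem (1.1) has exactly one stationary state in $\mathcal B$, and that this state is interior to $\mathcal B$ and regular of index $k$. Let $g$ have an admissible law with $\mathbf P(\mathcal O)=1$, and let $0\le\epsilon=\epsilon_h\to0$ as $h\to0$.*

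1. *If $\epsilon/h^2\to\infty$, then with probability tending to one, (1.2) has exactly one stationary state in $\mathcal B$, and its index is $k$.*
2. *If $\epsilon=O(h^2)$, then $\liminf_{h\to0}\mathbf P\big(\text{(1.2) has a local minimizer with }Y\in\mathcal B\big)>0$.*

*Both statements also hold along subsequences of meshes. Hence, for $k\ge1$, the probability in part 2 tends to zero if and only if $\epsilon/h^2\to\infty$.*

### 2.1 Linearization

**Lemma 2.1** *Uniformly in $h$ and $0\le\chi\le1$,*

$$\begin{gathered}|L_\chi^{-1}f|_1\le C\|f\|_3,\qquad |L_\chi^{-1}f|_{1/3}\le C\|f\|_{3/2},\\ \|L_\chi^{-1}\delta_x\|_6\le C,\qquad\|L_\chi^{-1}\delta_x\|_3\le Cd(x)^{1/3}.\end{gathered}\tag{2.2}$$

*Let $h\to0$, and let $\chi\rightharpoonup\chi_0$ and $f\rightharpoonup f_0$ in $L^2$. Then $L_\chi^{-1}f\to(-\triangle+\lambda\chi_0)^{-1}f_0$ uniformly, and $L_\chi^{-1}\delta_x\to(-\triangle+\lambda\chi_0)^{-1}\delta_x$ in $L^3$, uniformly in $x$.*

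**Proof:** The maximum principle gives $0\le L_\chi^{-1}\le A^{-1}$ entrywise. We use two facts from [8, Chapters 4 and 6]. The potential kernel of $\mathbb Z^2$ is $\frac2\pi\log(1+|x|)+O(1)$. At the centre of a disc of radius $r$, the difference quotients of a discrete harmonic function are at most $C/r$ times its maximum modulus on the disc.

Put $r=h+|x-x'|$. By comparison with the potential kernel, the kernel of $A^{-1}$ is at most $C\log(4/r)$. By odd reflection and the second fact, its difference quotients are at most $Cr^{-1}\log(4/r)$, which is bounded in $L^{3/2}$. Together with $L_\chi^{-1}=A^{-1}(I-\lambda\chi L_\chi^{-1})$, this gives the first and third bounds.

By duality, $\|L_\chi^{-1}(\delta_x-\delta_{x'})\|_{3/2}\le C|x-x'|$. Interpolation with the $L^6$ bound gives the other two bounds.

The functions $L_\chi^{-1}f$ are thus equicontinuous. Every limit vanishes on $\Gamma$ and solves the limit equation in distributions, which proves the first convergence. By duality, $L_\chi^{-1}\delta_x$ converges in $L^2$, uniformly in $x$. The $L^6$ bound gives convergence in $L^3$. ∎

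In particular, $|s|\le Cd$ in (2.1) when $Y$ is bounded.

From here through Lemma 2.5 we fix $g\in\mathcal O$, its stationary state $\bar y\in\mathcal B$, and $\bar Y=P\bar y$, and we take $\epsilon>0$. The Bramble–Hilbert lemma and the density of smooth functions in $W^{2,3}$ give $A\bar Y\to-\triangle\bar y$ in $L^3$.

**Lemma 2.2** *There is a neighbourhood $\Omega_c$ of the corners with the following property. Let $h,\epsilon\to0$, and let $Y\in\mathcal B$ be stationary for sources that tend uniformly to $g$. Then $|Y-\bar Y|_1\to0$, and eventually $|Y|\ge\omega$ at the grid points of $\Omega_c$.*

**Proof:** By Lemma 2.1, along a subsequence $Y$ and $s$ converge uniformly and $\chi$ converges weakly. The limit is stationary for (1.1) and lies in $\mathcal B$, so its state is $\bar y$. The state equation gives $\|AY+P\triangle\bar y\|_\infty\to0$, and (2.2) gives the first claim.

Consider the corner $0$. By (R3), up to a change of sign, $AY\ge c>0$ on a fixed square at this corner. Since $|Y|\le Cd$, we have $Y\ge-C'x_1x_2$ on the boundary of that square.

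Take a smooth logarithmic cutoff $\zeta$, supported near $0$ and equal to $C'+1$ on a smaller neighbourhood. We can make $|x||\nabla\zeta|+|x|^2|\nabla^2\zeta|$ so small that $|\triangle(\zeta x_1x_2)|\le c/2$. Since $x_1x_2$ is discrete harmonic, the maximum principle gives $Y\ge(\zeta-C')x_1x_2$ for small $h$. ∎

We describe the grid points near the zero set of $Y$ by

$$D(Y,t)=\sup_{r\ge t}\frac{h^2}r\sum_{|Y(x)|\le r}d(x)^{5/4},\qquad \pi_{Y,t}=\frac{h^2}t\sum\delta_{(x,Y(x)/t)}.$$

Let $D^\circ$ be defined like $D$ with the points of $\Omega_c$ omitted. If $|Y|\ge\omega$ on $\Omega_c$, summation along grid lines gives $D\le D^\circ+C$.

A sequence $(Y,t)$ is *equidistributed* if $D(Y,t)$ is bounded and $\pi_{Y,t}\to m\otimes da$ vaguely on $\Omega\times R$. By (R1), Riemann sums and the coarea formula,

$$(\bar Y,t)\text{ is equidistributed if }t\to0\text{ and }t/h\to\infty.\tag{2.3}$$

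The linearization of the continuous optimality system is

$$\mathcal Hv=Lv+\alpha^{-1}\bar\iota L^{-1}v+\int\kappa_x\,v(x)\,d\bar m(x),\qquad \kappa_x=\frac{\lambda\bar s(x)}{\alpha\,d(x)^{5/4}}\,\bar\iota L^{-1}\delta_x.$$

The map $x\mapsto\kappa_x\in L^3$ is continuous, and $\|\kappa_x\|_3\le Cd(x)^{1/12}$. If $\mathcal Hv=0$, then $Lv$ lies in the kernel of $\mathcal Q$. Hence $\mathcal H$ is injective by (R4).

Define $H$ on grid functions by the same formula, with $L$ and $\bar\iota$ replaced by $L_{P\bar\chi}$ and $P\bar\iota$. Then $\|Hv-Av\|_3\le C\|v\|_\infty$. A sequence with $\|v\|_\infty=1$ and $\|Hv\|_2\to0$ would, by Lemma 2.1, accumulate at a nonzero element of the kernel of $\mathcal H$. Therefore, for small $h$,

$$|v|_1\le C_H\|Hv\|_3,\qquad |v|_{1/3}\le C\|Hv\|_2.\tag{2.4}$$

Put

$$F(Y)=\Psi_\epsilon(Y)-Pg-H(Y-\bar Y).$$

Lemma 2.1 shows that $\|F(\bar Y)\|_3\to0$ as $h,\epsilon\to0$.

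**Lemma 2.3** *Let $h,\epsilon\to0$, and let $Y$ and $Y'=Y+v$ tend uniformly to $\bar y$. Put $\vartheta=h^2\sum d^{5/4}(\chi'-\chi)\delta_x$, where primes refer to $Y'$. Then*

$$\Big\|F(Y')-F(Y)-\int\kappa_x\,d(\vartheta-v\bar m)\Big\|_3\le o(1)\,(\|v\|_\infty+\|\vartheta\|),\tag{2.5}$$

$$\|\vartheta\|\le Ct\,D(Y,\max(t,\epsilon))\quad\text{if }\|v\|_\infty\le t.\tag{2.6}$$

*If $|v|_1\le t\to0$ and $(Y,\max(t,\epsilon))$ is equidistributed, then $\|F(Y')-F(Y)\|_3=o(t)$.*

**Proof:** Subtracting the adjoint equations gives

$$s'-s=-L_\chi^{-1}\big(v+\lambda s'(\chi'-\chi)\big).\tag{2.7}$$

Hence

$$\Psi_\epsilon(Y')-\Psi_\epsilon(Y)=L_{\tilde\chi}v+\alpha^{-1}\tilde\iota L_\chi^{-1}\big(v+\lambda s'(\chi'-\chi)\big),$$

where $\tilde\chi,\tilde\iota\in[0,1]$ are difference quotients of $\phi_\epsilon$ and of the minimum. By (R1), (R2) and Lemma 2.1, we have $\chi,\tilde\chi\to\bar\chi$ and $\tilde\iota\to\bar\iota$ in measure, and $s'\to\bar s$ uniformly. Thus $\lambda\alpha^{-1}s'(x)d(x)^{-5/4}\tilde\iota L_\chi^{-1}\delta_x$ tends to $\kappa_x$ in $L^3$. The convergence is uniform in $x$, since both terms are $O(d^{1/12})$. This proves (2.5).

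Put $r=\max(t,\epsilon)$. From $0\le\phi_\epsilon'\le1$ and $\phi_\epsilon''(a)\le\min(1/\epsilon,\epsilon^2/|a|^3)$ we obtain

$$|\phi'_\epsilon(a+b)-\phi'_\epsilon(a)|\le C\frac tr\min\Big(1,\frac{r^3}{|a|^3}\Big),\qquad|b|\le t.\tag{2.8}$$

This also holds for $\epsilon=0$. Summing over dyadic ranges of $|Y|$ gives (2.6).

For the last claim, pass to a subsequence along which $v/t\to v_0$ uniformly and $t/r$, $\epsilon/r$ converge. We have $(\chi'-\chi)/t=r^{-1}p(x,Y(x)/r)$, where

$$p(x,a)=\frac rt\big[\phi'_{\epsilon/r}(a+v(x)/r)-\phi'_{\epsilon/r}(a)\big],\qquad\int p(x,a)\,da=\frac{v(x)}t.$$

By (2.8), $|p|\le C\min(1,|a|^{-3})$. Also, $p$ converges locally uniformly off the $m\otimes da$-null set $\{a=0\}\cup\{a=-v_0(x)\}$. The bound on $D$ controls large $|a|$, so $\vartheta/t\to v_0\bar m$ vaguely, with bounded mass. Since $\kappa_x$ vanishes on $\Gamma$, (2.5) gives the claim. ∎

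In the same way, if $(Y,\epsilon)$ is equidistributed, then

$$m_Y:=h^2\sum d^{5/4}\phi''_\epsilon(Y)\,\delta_x\to\bar m\quad\text{vaguely on }\Omega,\text{ with bounded mass}.\tag{2.9}$$

### 2.2 Grid points in thin bands

The next lemma extends (2.3) down to the scale $h^2$ for most members of a three-parameter family. It allows an arbitrary small Lipschitz perturbation of the family.

**Lemma 2.4** *Let $\delta,\rho\to0$, $\epsilon/h^2\to\infty$ and $\epsilon+h\log(1/h)=o(\rho)$. For $\eta\in R^3$ let*

$$Y_\eta=\bar Y+P\big(\omega\,(\eta_0+\eta_1x_1+\eta_2x_2)\big)+Z_\eta,\tag{2.10}$$

*where $|Z_\eta|_1\le\delta\rho$ and $|Z_\eta-Z_{\eta'}|_1\le\delta|\eta-\eta'|$. Let $\eta$ be uniformly distributed in $[-\rho,\rho]^3$.*

*(a) Eventually $\operatorname{Prob}(D^\circ(Y_\eta,h^2)>M)\le C/M$, with $C$ depending only on $\bar y$ and $\Omega_c$.*

*(b) For fixed $\Lambda$ and a fixed metric for vague convergence, $\sup_{\epsilon\le t\le\Lambda\rho}\operatorname{dist}(\pi_{Y_\eta,t},m\otimes da)\to0$ in probability.*

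*(c) Fix $K$ and a compact $S\subset\Omega$, and let $\sigma\to0$. With probability tending to one, the grid points of $S$ with $|Y_\eta|\le Kh^2$ are more than $\sigma$ apart.*

**Proof:** We write $f^*$ for the Hardy–Littlewood maximal function of a function or measure on $R$. It satisfies $|\{f^*>M\}|\le C\|f\|_1/M$.

*Proof of (a).* Scales $r\ge\rho$ contribute at most $C$ by (R1). For $r<\rho$, only points with $|\bar y|\le C\rho$ matter.

Fix $\eta_1,\eta_2$. Outside $\Omega_c$ we have $\omega\ge cd$, so $\eta_0\mapsto Y_\eta(x)$ has slope at least $cd(x)/2$. Let $a(x)$ be its zero. Put $\theta_l=h^2\sum\delta_{a(x)}$, summed over the relevant points with $2^{-l-1}<d\le2^{-l}$. By (R1), $\|\theta_l\|\le C2^{l/8}\rho$.

This layer contributes at most $C2^{-l/4}\theta_l^*(\eta_0)$ to $D^\circ$. Moreover,

$$\operatorname{Prob}\big(\theta_l^*(\eta_0)>M2^{3l/16}\big)\le C2^{-l/16}/M.$$

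Summing over $l$ proves (a).

*Close pairs.* We now let $\eta_0$ be uniform in $[-\Lambda'\rho,\Lambda'\rho]$, for an arbitrary fixed $\Lambda'\ge4$. Probabilities for the original range are at most $\Lambda'$ times as large. On a compact $S\subset\Omega$ put $w=\bar y/\omega$ and

$$W(x)=Y_\eta(x)/\omega(x)=w(x)+\eta\cdot(1,x)+z_\eta(x).$$

The values of $z_\eta$ and its difference quotients in $x$ are $O(\delta\rho)$, and they are $O(\delta)$-Lipschitz in $\eta$.

We use the following observation. Suppose that a linear map $T$ on $R^3$ has a right inverse $T^+$ of bounded norm, and that $z$ satisfies the bounds just stated. Then

$$T\eta+z(\eta)=T\Theta(\eta),\qquad\Theta=\mathrm{id}+T^+z.\tag{2.11}$$

The map $\Theta$ is bi-Lipschitz, has Jacobian $1+o(1)$, and moves points by $o(\rho)$.

Let $t\le h$ and $r=|x-x'|>0$. Apply (2.11) to the pair $W(x)$, $(W(x')-W(x))/r$. Its linear part has a right inverse bounded independently of $r$. Hence

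$$\operatorname{Prob}\big(|W(x)|\le t,\ |W(x')|\le t\big)\le\frac{Ct^2}{\rho^2r}.$$

This probability vanishes unless $|w(x)|\le C\rho$ and $|w(x')-w(x)|\le C\rho r+2t$.

There are $O(\rho/h^2)$ such points $x$. Near each of them, one partial derivative of $w$ is bounded away from zero. So, for small $R\ge h$, there are at most $C(R/h)(1+\rho R/h)$ such $x'$ with $r\le R$. Summing over dyadic $R$ gives, for small $\sigma$,

$$\frac{h^4}{t^2}\sum_{\substack{x,x'\in S\\0<|x-x'|\le\sigma}}\operatorname{Prob}\big(|W(x)|,|W(x')|\le t\big)\le C\Big(\sigma+\frac{h\log(1/h)}\rho\Big).\tag{2.12}$$

Taking $t=CKh^2$ proves (c).

*One scale.* Choose $t_0\le h$ and $t_1$ with $h^2\ll t_0\ll t_1\ll\epsilon$. For $0\le f\in C_c(\Omega)$ put

$$n(\eta)=\frac{h^2}{t_0}\sum_{0<W(x)\le t_0}f(x),\qquad\bar n=\int f\omega\,dm.$$

We claim that $E|n-\bar n|^2\to0$. By (2.3),

$$\frac{h^2}\rho\sum\delta_{(x,w(x)/\rho)}\to\omega m\otimes da.\tag{2.13}$$

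Fix $\sigma>0$. Let $b\ge0$ be continuous and compactly supported, and equal to the constant density of $\eta/\rho$ on a neighbourhood of its box. For $|x-x'|\ge\sigma$, let $p(x,x',\cdot)$ be the density of the image of $b(\zeta)d\zeta$ under $\zeta\mapsto-(\zeta\cdot(1,x),\zeta\cdot(1,x'))$. It is continuous in all variables and has compact support.

By (2.11), the probability that $W(x)$ and $W(x')$ both lie in $(0,t_0]$ is at most

$$(t_0/\rho)^2\big[p(x,x',w(x)/\rho,w(x')/\rho)+o(1)\big],$$

and only $O(\rho^2/h^4)$ pairs occur. By the tensor square of (2.13), these pairs contribute at most $\bar n^2\int b+o(1)$ to $En^2$. We can take $\int b$ arbitrarily close to $1$.

The same argument for single points, with continuous functions approximating the density from above and below, gives $En\to\bar n$. Close pairs contribute at most $C\sigma+o(1)$ to $En^2$, by (2.12). The diagonal contributes $O(h^2/t_0)=o(1)$. Letting $\sigma\to0$ proves the claim.

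*All scales.* Fix $\eta_1,\eta_2$, and let $e=|n-\bar n|$ as a function of $\eta_0\in[-\Lambda'\rho,\Lambda'\rho]$, extended by zero. The map $\eta_0\mapsto W(x)$ has slope $1+O(\delta)$. Thus $x$ is counted in $n$ on an interval of length $t_0(1+O(\delta))$, starting at the zero of this map.

Let $|\eta_0|\le\rho$ and $t_1\le r\le\Lambda'\rho/2$. It follows that $h^2\sum_{0<W\le r}f$ lies between

$$(1-C\delta)\int_{\eta_0-(1-C\delta)r+2t_0}^{\eta_0}n\qquad\text{and}\qquad(1+C\delta)\int_{\eta_0-(1+C\delta)r}^{\eta_0+2t_0}n.$$

Therefore

$$\Big|\frac{h^2}r\sum_{0<W\le r}f-\bar n\Big|\le o(1)+Ce^*(\eta_0),$$

and the same bound holds for the band $-r<W\le0$. The right side is independent of $r$. It tends to zero in probability, by the claim and the maximal inequality. Since $f$ and $\Lambda'$ are arbitrary, substituting $Y_\eta=\omega W$ gives (b). ∎

The lemma holds for every sequence of perturbations $Z$, so its conclusions are uniform in $Z$.

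### 2.3 The case $\epsilon/h^2\to\infty$

We prove slightly more than part 1, for use in part 2. Fix $\gamma\in(0,1)$. Let $\mathcal F_h$ be the set of sources for which (1.2) has exactly one stationary state $Y\in\mathcal B$, and this state has the following properties.

- Its index is $k$.
- Every grid function within $\sqrt\epsilon$ of $Y$ lies in $\mathcal B$.
- $D(Y,h^2)\le\epsilon/h^2$.
- There is a grid function $Y^*$ with
$$\|A(Y^*-Y)\|_\infty\le\epsilon,\qquad\sum d^{4/3}\min(1,h^6|Y^*|^{-3})\le\gamma.\tag{2.14}$$

These are semialgebraic conditions on the grid values of the source, so $\mathcal F_h$ is a Borel set. For a finite-dimensional parallelepiped $Q\subset C(\bar\Omega)$, let $\beta_h(g,Q)$ be the fraction of its volume on which $g+\xi\notin\mathcal F_h$.

**Lemma 2.5** *Let $\epsilon\to0$ and $\epsilon/h^2\to\infty$. For $g\in\mathcal O$ and $\tau>0$ there is a parallelepiped $Q$ with vertices in $\mathcal V$ such that*

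$$\limsup_{\rho\to0}\limsup_{h\to0}\beta_h(g,\rho Q)\le\tau.$$

**Proof:** *Step 1: choice of parameters.* Put $\varphi_0=\omega$, $\varphi_1=\omega x_1$, $\varphi_2=\omega x_2$, and

$$C_0=1+\sum_{i=0}^2\|\mathcal H\varphi_i\|_3,\qquad C_1=2C_HC_0,\qquad\mathcal N=\{Y\mid|Y-\bar Y|_1\le C_1\rho\}.$$

Let $e(\rho,h)$ be the least number such that, on $\mathcal N$, we have $\|F\|_3\le e\rho$ and (2.5) holds with $e$ in place of $o(1)$. Lemma 2.3 and (2.3) give

$$\lim_{\rho\to0}\limsup_{h\to0}e(\rho,h)=0.$$

For small $\delta>0$, choose $\psi_0,\psi_1,\psi_2\in\mathcal V$ with $\|\psi_i-\mathcal H\varphi_i\|_3\le\delta$. They are linearly independent. Choose also a finite rank operator $\Pi$, with range spanned by elements of $\mathcal V$, such that

$$\|\Pi\|_{L^2\to L^2}\le2,\qquad\sup_x\|\kappa_x-\Pi\kappa_x\|_3\le\delta.$$

This is possible because $\{\kappa_x\}$ is compact in $L^3$: average over a fine partition, and then approximate the indicators of its cells by elements of $\mathcal V$.

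Let $E$ be the span of $\psi_0,\psi_1,\psi_2$ and the range of $\Pi$, with the $L^2$ norm. Complete $\psi_0,\psi_1,\psi_2$ to a basis $(\psi_i)\subset\mathcal V$ of $E$ with $\sum_{i\ge3}\|\psi_i\|_3\le\delta$. Put $Q=\{\sum\eta_i\psi_i\mid|\eta_i|\le1\}$.

Suppose that the lemma fails for each of these $Q$. Let $\delta\to0$. For each $\delta$, choose first $\rho\le\delta$ and then $h$ so that $\beta_h(g,\rho Q)>\tau$ and the following hold.

- $e\,(\dim E+\|\Pi\|_{L^3\to L^3})\le\delta$, and $\epsilon+h\log(1/h)\le\delta\rho$.
- The $2e$-neighbourhood $Q'$ of $Q$ in $E$ has volume at most $(1+\delta)|Q|$, and $\|\xi\|_\infty\le\delta$ on $\rho Q'$.
- $\|P\xi-\xi\|_3\le\delta\|\xi\|_2$ on $E$, and $\|HP\varphi_i-\mathcal H\varphi_i\|_3\le\delta$.

All limits below refer to this sequence. Eventually $\|P\xi\|_3\le C_0\rho$ on $\rho Q$. By (2.5), for $Y$ and $Y'=Y+v$ in $\mathcal N$,

$$\|(I-P\Pi)(F(Y')-F(Y))\|_3\le C\delta(\|v\|_\infty+\|\vartheta\|).\tag{2.15}$$

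*Step 2: an auxiliary equation.* For $\eta\in\rho Q$ consider

$$H(Y-\bar Y)=P\eta-(I-P\Pi)F(Y),\qquad Y\in\mathcal N.\tag{2.16}$$

It has a solution, by (2.4) and Brouwer's theorem. Every solution is stationary for the source $g+\xi$, where

$$\xi=\eta+\Pi F(Y)\in\rho Q'.\tag{2.17}$$

Hence Lemma 2.2 applies, and $D\le D^\circ+C$ for all solutions.

*Step 3: stopping.* Fix $M\ge1$. For a solution $Y$ of (2.16), let $r(Y)$ be the least of the numbers $r=2^lh^2$, $l\ge0$, with $D^\circ(Y,r)\le M$.

Fix the coordinates $\eta_i$, $i\ge3$, and identify $\eta$ with $(\eta_0,\eta_1,\eta_2)$. Write each solution in the form (2.10). Its remainder $Z$ satisfies $|Z|_1\le C\delta\rho$. For two solutions in this slice, (2.4), (2.6) and (2.15) give

$$|Z'-Z|_1\le C\delta|\eta'-\eta|+CM\delta\max(\|v\|_\infty,r(Y)).$$

Since $\|v\|_\infty\le C|\eta'-\eta|+|Z'-Z|_1$, we obtain

$$|Z'-Z|_1\le CM\delta\max(|\eta'-\eta|,r(Y)).\tag{2.18}$$

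Proceeding in order of increasing $r(Y)$, select a maximal family of solutions whose parameters satisfy $|\eta-\eta'|\ge\max(r(Y),r(Y'))$. This family is finite, and on it $Z$ is a $CM\delta$-Lipschitz function of $\eta$.

Whitney's extension operator [14, Chapter VI] extends a Lipschitz map from a closed subset of $R^3$ by convex combinations of its values. It increases the Lipschitz constant by at most an absolute factor, for values in any normed space. We obtain a family $Y_\eta$, $\eta\in R^3$, that satisfies the hypotheses of Lemma 2.4 with $CM\delta$ in place of $\delta$.

By maximality, every solution $(\eta,Y)$ in the slice has a selected parameter within $r(Y)$ of $\eta$. Thus (2.18) gives

$$\|Y-Y_\eta\|_\infty\le CM\delta\,r(Y)\le r(Y)/2.\tag{2.19}$$

Suppose that $D^\circ(Y_\eta,h^2)\le M/2$. Then (2.19) implies $D^\circ(Y,r(Y)/2)\le M$. By the definition of $r(Y)$, this forces $r(Y)=h^2$. For such $\eta$, therefore, **every** solution of (2.16) lies within $h^2=o(\epsilon)$ of $Y_\eta$.

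Fix $K_0\ge1$ and $d_0>0$, to be chosen in Step 6, and put $\sigma=(h^2/\epsilon)^{1/4}$. Apply Lemma 2.4 on each slice and use Fubini's theorem. The exceptional sets are projections of Borel sets, and hence Lebesgue measurable. We obtain $\mathcal G\subset\rho Q$ with

$$|\mathcal G|\ge(1-C/M-o(1))|\rho Q|\tag{2.20}$$

such that the following hold uniformly for all solutions with $\eta\in\mathcal G$.

- **(G1)** $D(Y,h^2)\le M+C$.
- **(G2)** $(Y,t)$ is equidistributed whenever $\epsilon\le t\le2C_1\rho$.
- **(G3)** The grid points with $d\ge d_0/2$ and $|Y|\le2K_0h^2$ are more than $\sigma$ apart.

*Step 4: uniqueness and index.* Let $Y$ solve (2.16) with $\eta\in\mathcal G$. Suppose that $Y'\in\mathcal N$ is stationary for the same source, and that $t=|Y'-Y|_1>0$. By (G2) and Lemma 2.3,

$$t\le C_H\|F(Y')-F(Y)\|_3=o(t),$$

which is impossible. So $Y$ is the only stationary state in $\mathcal N$ for its source.

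If $\xi\in\rho Q$, then every stationary $Y'\in\mathcal B$ for $g+\xi$ lies in $\mathcal N$. Indeed, $t=|Y'-\bar Y|_1\to0$ by Lemma 2.2. If $t>C_1\rho$, then (2.3) and Lemma 2.3 give $t\le C_HC_0\rho+o(t)$, a contradiction.

The index of $Y$ is determined by the operator

$$\alpha I+\iota L_\chi^{-2}\iota+\int\lambda s\,d^{-5/4}\,(\iota L_\chi^{-1}\delta_x)\otimes(\iota L_\chi^{-1}\delta_x)\,dm_Y(x)$$

on $L^2(\Omega)$. By Lemma 2.1, (R2) and (2.9), it converges in norm to the corresponding operator for $\mathcal Q$, for every permitted $\iota$. The limit is invertible and has $k$ negative eigenvalues. Hence $Y$ has index $k$.

*Step 5: return to the source.* For $\eta,\eta'\in\mathcal G$, (G1) and (2.6) give $\|\vartheta\|\le CM\|v\|_\infty$. Then (2.4), (2.15) and (2.16) give

$$\|H(Y'-Y)\|_2\le2\|\eta'-\eta\|_2.$$

Thus $Y$ and $\xi$ are Lipschitz functions of $\eta\in\mathcal G$. The map $\eta\mapsto\xi$ is injective, since $\xi$ determines $Y$ by Step 4, and then $\eta$ by (2.17).

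We must estimate its Jacobian although $\dim E$ may be unbounded. Write $v(x)=(Hv,l_x)$. By (2.4), the maps $x\mapsto l_x\in L^2$ are bounded and equicontinuous. Differentiating (2.17) and using (2.5), we find at almost every point of $\mathcal G$

$$\frac{\partial\xi}{\partial\eta}=I+\Pi\,T\,\frac{\partial(HY)}{\partial\eta}+R,\qquad T=\int\kappa_x\otimes l_x\,d(m_Y-\bar m),\qquad\|R\|\le CMe.$$

The maps $x\mapsto\kappa_x\otimes l_x$ are bounded and equicontinuous in the trace norm, and they vanish on $\Gamma$. By (2.9) and a partition of unity, the trace norm of $T$ tends to zero. The two factors beside $T$ have norm at most $2$. The trace norm of $R$ is at most $CMe\dim E\le CM\delta$.

It follows that $\det(\partial\xi/\partial\eta)\to1$ uniformly. The area formula, (2.20) and the inclusion $\xi(\mathcal G)\subset\rho Q'$ give

$$|\xi(\mathcal G)\cap\rho Q|\ge(1-C/M-o(1))|\rho Q|.\tag{2.21}$$

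*Step 6: construction of $Y^*$.* Let $\eta\in\mathcal G$. At each grid point with $d\ge d_0$ and $|Y|\le2K_0h^2$, add to $Y$ a smooth bump of radius $\sigma/2$ and height $K_0h^2$, with the sign of $Y$ at that point (either sign if it is zero). By (G3) the bumps are disjoint. The resulting $Y^*$ satisfies

$$\|A(Y^*-Y)\|_\infty\le CK_0h^2/\sigma^2=o(\epsilon).$$

Moreover, $|Y^*|\ge|Y|/2$ at all grid points, and $|Y^*|\ge K_0h^2$ where $d\ge d_0$. By (G1), the sum in (2.14) is at most $CM(d_0^{1/12}+K_0^{-2})$. We choose $d_0$ and $K_0$ so that this is at most $\gamma$.

The remaining conditions in the definition of $\mathcal F_h$ follow from (G1) and from $Y\to\bar y$. Thus (2.21) gives $\beta_h(g,\rho Q)\le C/M+o(1)$. For large $M$ this contradicts $\beta_h(g,\rho Q)>\tau$. ∎

**Proof of Theorem 2.1, part 1:** Fix $\tau>0$, and restrict $\rho$ to reciprocals of integers. There are countably many parallelepipeds with vertices in $\mathcal V$. Hence $\mathcal O$ is a disjoint union of Borel sets $\mathcal O_Q$, on each of which Lemma 2.5 holds with the same $Q$. Let $\mathbf P_Q$ be the restriction of $\mathbf P$ to $\mathcal O_Q$. Then

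$$\mathbf P_Q(\mathcal F_h^c)\le\int\beta_h(g,\rho Q)\,d\mathbf P_Q(g)+\sup_{\xi\in\rho Q}\|\mathbf P_Q(\cdot-\xi)-\mathbf P_Q\|.$$

The last term is independent of $h$, and it tends to zero with $\rho$ by admissibility. Fatou's lemma, applied as $h\to0$ and then as $\rho\to0$, gives $\limsup_h\mathbf P_Q(\mathcal F_h^c)\le\tau\mathbf P(\mathcal O_Q)$. Summing over $Q$ and letting $\tau\to0$, we obtain

$$\mathbf P(\mathcal F_h)\to1.\tag{2.22}$$

This contains part 1. ∎

**Corollary 2.1** *Suppose that finitely many disjoint balls each satisfy the hypotheses of Theorem 2.1, and that together they contain all stationary states for every $g\in\mathcal O$. If $\epsilon\to0$ and $\epsilon/h^2\to\infty$, then with probability tending to one, (1.1) and (1.2) have the same number of stationary points, in total and of each index.*

**Proof:** A discrete stationary point minimizes $J_h$ subject to $U\le Pq$ and the state equation linearized at that point. Since $|\phi_\epsilon(t)-t\phi'_\epsilon(t)|\le\epsilon/2$, comparison with the control $Pq$ bounds $\|U\|_2$, and hence $\|Y\|_\infty$. As in Lemma 2.2, all limits are stationary for (1.1). So, for each $g\in\mathcal O$ and small $h$, all discrete stationary states lie in the balls. Now apply part 1 to each ball. ∎

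### 2.4 The case $\epsilon=O(h^2)$

Let $Y^*,\chi^*,s^*,U^*$ be related by (2.1), with $\epsilon\ge0$. For every feasible point $(Y^*+v,U)$ of (1.2), the adjoint equation gives

$$\begin{aligned}J_h(Y^*+v,U)={}&J^*+\tfrac12\|v\|_2^2+\tfrac\alpha2\|U-U^*\|_2^2+\big(\alpha(U^*-Pu_d)-s^*,U-U^*\big)\\&+\lambda\big(s^*,\phi_\epsilon(Y^*+v)-\phi_\epsilon(Y^*)-\chi^*v\big).\end{aligned}\tag{2.23}$$

Here $J^*=J_h(Y^*,U^*)+(s^*,\Psi_\epsilon(Y^*)-Pg)$ does not depend on $(v,U)$. The term linear in $U-U^*$ is nonnegative.

**Proof of Theorem 2.1, part 2:** We show that most sources acquire a local minimizer after one of finitely many translations of order $h^2$. Constants in this proof are independent of $g$, $\gamma$ and $K$.

Let $K$ be a large integer. Define $\mathcal F_h$ using the larger smoothing parameter $\epsilon'=Kh^2$. Take $g\in\mathcal F_h$, with $Y$ and $Y^*$ as in (2.14). Define $\chi^*,s^*,U^*$ from $Y^*$ using the true parameter $\epsilon$.

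We have $\|Y^*-Y\|_\infty\le\epsilon'$ and $|\chi^*-\phi'_{\epsilon'}(Y)|\le C\min(1,\epsilon'^2/Y^2)$. Together with (2.2), (2.7) and $D(Y,h^2)\le K$, this gives

$$\|\Psi_\epsilon(Y^*)-Pg\|_3\le C_2K^2h^2.$$

The image under $(-\triangle)^{-1}$ of the $L^3$ ball of radius $C_2K^2$ is compact in $C(\bar\Omega)$. Choose a finite subset $\mathcal L_K\subset\mathcal V$ of that ball whose image is a sufficiently fine net. We use the convergence in Lemma 2.1, and its Lipschitz bound near $\Gamma$. For $h\le h(K)$ they give $\psi\in\mathcal L_K$ such that the residual $r=P(g+h^2\psi)-\Psi_\epsilon(Y^*)$ satisfies

$$|A^{-1}r|\le\gamma h^2d^{1/3}.$$

Consider (1.2) with the source $g+h^2\psi$. Let $(Y^*+v,U)$ be feasible with $\|U-U^*\|_2\le h^2$. Then $L_{\tilde\chi}v=U-U^*+r$ for some $0\le\tilde\chi\le1$. Since $L_{\tilde\chi}^{-1}=(I-\lambda L_{\tilde\chi}^{-1}\tilde\chi)A^{-1}$, we get

$$|v|\le C\big(\|U-U^*\|_2+\gamma h^2\big)d^{1/3}.$$

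By (2.8), (2.14) and $|s^*|\le Cd$, the last term of (2.23) has modulus at most $C\gamma h^4$. Consequently,

$$J_h\le J^*+C\gamma h^4\ \text{ at }U=U^*,\qquad J_h\ge J^*+(\tfrac\alpha2-C\gamma)h^4\ \text{ if }\|U-U^*\|_2=h^2.$$

Fix $\gamma$ small enough. Then the minimum over the feasible controls with $\|U-U^*\|_2\le h^2$ is attained where this inequality is strict. It is a local minimizer of (1.2). Its state is within $C\epsilon'$ of $Y$, and so lies in $\mathcal B$ when $\epsilon'$ is small.

Let $p_h$ be the probability in part 2. We have shown that

$$\mathbf P(\mathcal F_h)\le|\mathcal L_K|\,p_h+\sum_{\psi\in\mathcal L_K}\|\mathbf P(\cdot-h^2\psi)-\mathbf P\|.$$

Suppose that $p_h\to0$ along a subsequence. Let $K=K_h\to\infty$ so slowly that $h\le h(K)$, $Kh^2\to0$, and the right side tends to zero. Since $\epsilon'/h^2\to\infty$, the left side tends to one by (2.22). This is a contradiction. ∎

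## 3 Example

Let $\varrho\in H_0^1(\Omega)$ solve $-\triangle\varrho=1$. Choose $\bar y$, smooth in $\Omega$ and with regular value $0$, equal to $-\varrho$ near $\Gamma$ and to $x_1-\frac12$ on a disc $S$ about $(\frac12,\frac12)$. Let $0\le s_0\in C_c^\infty(S)$ be positive at the centre. Put $u_d=0$, $q=1$ and

$$\bar s=-Ks_0\Big(1+\frac\lambda2\max\big(0,x_1-\tfrac12\big)^2\Big),\qquad\bar u=\bar s/\alpha,$$

$$z_d=\bar y+L\bar s,\qquad g_0=-\triangle\bar y+\lambda\max(0,\bar y)-\bar u.$$

The two jumps in $L\bar s$ cancel, so all the data are continuous.

**Example 3.1** For all large $K$ outside a discrete set, the following hold.

1. The pair $(\bar y,\bar u)$ is a regular saddle point for $g_0$. A small ball $\mathcal B$ about $\bar y$ and a neighbourhood $\mathcal O$ of $g_0$ satisfy the hypotheses of Theorem 2.1 with $k\ge1$.
2. For the source $g_0$ and any $\epsilon=o(h)$, problem (1.2) has a local minimizer with $\|Y-P\bar y\|_\infty\le h$ for all large even $\nu$.

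Thus part 1 of Theorem 2.1 cannot be asserted for every individual source.

## References

[1] V.I. Bogachev, Differentiable Measures and the Malliavin Calculus, AMS, Providence, 2010.

[2] F. Brezzi, J. Rappaz and P.A. Raviart, Finite dimensional approximation of nonlinear problems. Part I: Branches of nonsingular solutions, Numer. Math., 36 (1980) 1-25.

[3] X. Chen, First order conditions for discretized nonsmooth constrained optimal control problems, SIAM J. Control Optim., 42 (2004) 2004-2015.

[4] X. Chen, Finite difference smoothing solution of nonsmooth constrained optimal control problems, preprint, Hirosaki University, 2004.

[5] C. Christof, C. Clason, C. Meyer and S. Walther, Optimal control of a non-smooth semilinear elliptic equation, Math. Control Relat. Fields, 8 (2018) 247-276.

[6] C. Clason, V.H. Nhu and A. Rösch, Numerical analysis of a nonsmooth quasilinear elliptic control problem: II. Finite element discretization and error estimates, ESAIM Math. Model. Numer. Anal., 59 (2025) 3159-3204.

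[7] G. David and S. Semmes, Analysis of and on Uniformly Rectifiable Sets, AMS, Providence, 1993.

[8] G.F. Lawler and V. Limic, Random Walk: A Modern Introduction, Cambridge University Press, 2010.

[9] P. Major, Poisson law for the number of lattice points in a random strip with finite area, Probab. Theory Related Fields, 92 (1992) 423-464.

[10] S. Mei, Y. Bai and A. Montanari, The landscape of empirical risk for nonconvex losses, Ann. Statist., 46 (2018) 2747-2774.

[11] V.H. Nhu, On the no-gap second-order optimality conditions for a non-smooth semilinear elliptic optimal control, arXiv:2009.12124.

[12] Y. Peres and W. Schlag, Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions, Duke Math. J., 102 (2000) 193-251.

[13] Ya.G. Sinai, Poisson distribution in a geometric problem, Adv. Soviet Math., 3 (1991) 199-214.

[14] E.M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, 1970.

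[15] P. Wang, M. Díaz and L. Jiang, Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization, arXiv:2611.01384.

## Appendix: The index, and proof of Example 3.1

**The index.** This is the usual second order argument (cf. [11]). Let $u=\bar u+tw_t\le q$, with $t\downarrow0$ and $w_t\rightharpoonup w$ in $L^2$. Then $(y-\bar y)/t\to v=L^{-1}w$ uniformly. In the continuous version of (2.23), the last term divided by $t^2$ tends to $\frac12\int v^2d\mu$, by (R1) and the coarea formula.

Suppose that the index is zero, $\|w_t\|_2=1$ and $J(y,u)\le J(\bar y,\bar u)$. The linear term and (R2) force $w=\bar\iota w$. We then get $\mathcal Q(w)+\alpha(1-\|w\|_2^2)\le0$, which is impossible. So $\bar u$ is a strict local minimizer.

If the index is positive, there is a bounded $w$ with $\mathcal Q(w)<0$, supported where $q-\bar u$ is bounded away from zero. Then $\bar u+tw$ is feasible and has smaller cost for small $t$.

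**Proof of part 1.** Stationarity, (R2) and (R3) hold by construction. Condition (R1) follows from $\varrho\ge c\,\omega$ and the regularity of the zero set. We have

$$\mathcal Q(w)=\|v\|_2^2+\alpha\|w\|_2^2-K\lambda\int s_0v^2dm.$$

The last integral is a nonzero compact form. So $\mathcal Q$ is nondegenerate with positive index for large $K$ outside a discrete set.

Let $y$ be stationary for $g$, with $y$ and $g$ uniformly close to $\bar y$ and $g_0$. Then $\triangle y$ is uniformly close to $\triangle\bar y$. Hence $y$ is $C^1$-close to $\bar y$, and $|y-\bar y|\le\varrho/2$. Its zero set is therefore a regular curve near $\Sigma$, and (R1)–(R3) persist. The index and (R4) persist because the operators representing $\mathcal Q$ converge in norm.

It remains to prove local existence and uniqueness. Let $\chi(y)=1_{\{y>0\}}$ near $\Sigma$, and $\chi(y)=\bar\chi$ elsewhere. Consider the map

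$$y\mapsto-\triangle y+\lambda\chi(y)y-\alpha^{-1}(-\triangle+\lambda\chi(y))^{-1}(z_d-y)$$

from $W^{2,3}\cap H_0^1$ to $L^3$. For $y$ and $y+v$ near $\bar y$ in $C^1$,

$$(\chi(y+v)-\chi(y))\,dx=\int_0^1v\,m[y+\theta v]\,d\theta.$$

Here $m[y]$ is the analogue of $m$ for the zero set of $y$ near $\Sigma$. It tends weakly to $m$ as $y\to\bar y$ in $C^1$. The computation that gave (2.5) now shows that the map is strictly differentiable at $\bar y$, with derivative $\mathcal H$.

This derivative is an injective compact perturbation of $-\triangle$, and so an isomorphism. The inverse function theorem gives a locally unique preimage of each $g$ near $g_0$. For $g$ uniformly close to $g_0$, the sign argument above applies to this preimage as well. So it is the unique stationary state near $\bar y$.

**Proof of part 2.** For even $\nu$, the line $x_1=\frac12$ lies midway between two grid columns. Take $Y^*=P\bar y$, $\chi^*=P\bar\chi$, $s^*=P\bar s$ and $U^*=P\bar u$. Then $|Y^*|\ge h/2$ at the grid points where $s^*\ne0$. Identity (2.23) holds, with a suitable constant $J^*$, after adding the term $(r_s,v)$, where $r_s=AP\bar s+P\triangle\bar s$.

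Near a corner, $\varrho$ is a smooth function plus a multiple of $\operatorname{Im}(z^2\log z)$. The truncation error of $\bar y$ at distance $r$ from the corners is therefore $O(h^2/r^2)$, and its $L^{3/2}$ norm is $O(h^{4/3})$. By (2.2), feasible points satisfy

$$|v|_{1/3}\le C\|U-U^*\|_2+o(h).$$

The residual $r_s$ is $O(h^2)$ except on the two columns next to $x_1=\frac12$. There it equals $\pm K\lambda s_0/8+O(h)$, with opposite signs. Pairing neighbouring points gives $|(r_s,v)|\le Ch^{4/3}|v|_{1/3}$.

Let $\|U-U^*\|_2\le ch$, with $c$ so small that $\|v\|_\infty\le h/4$. No sign changes at the points where $s^*\neq0$, so the last term of (2.23) is bounded by

$$Ch^3\epsilon^2\sum_{x\in S}|Y^*(x)|^{-2}\le C\epsilon^2=o(h^2).$$

Thus $J_h=J^*+o(h^2)$ at $U=U^*$, while $J_h\ge J^*+\frac\alpha2c^2h^2-o(h^2)$ when $\|U-U^*\|_2=ch$. Hence (1.2) has a local minimizer with $\|U-U^*\|_2<ch$. ∎
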